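# Adaptive Preconditioning with Nesterov Momentum: Divergence and Sharp Stability Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated rates known for AdaGrad-type methods with diagonal or matrix preconditioning require bounded iterates, which are either assumed or enforced. We show that without this safeguard the methods can diverge to infinity on a smooth, strongly convex function, with exact gradients and in a fixed dimension. This happens for every stepsize, and the initial point can be arbitrarily close to the solution. The result covers accelerated AdaGrad, DASGO, and ASGO/One-sided Shampoo, as well as anytime and schedule-free AdaGrad. We also find two sharp thresholds. AdaGrad with momentum $1-k^{-\zeta}$, $\zeta\in[0,1]$, converges on all such functions if and only if $\zeta<1$, so instability starts exactly at the Nesterov scale. With Adam-type moving averages, stability depends on the weight of the averaged iterate in the query point. For Schedule-Free Adam, the critical weight is $2/3$, below the default $0.9$. Finally, we give an explicit function of two variables on which the moving-average method with Nesterov momentum diverges from an open set of initial points.

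## 1 Introduction

Coordinate-wise stepsizes and momentum are the two main components of Adam (Kingma and Ba, 2015) and of many of its successors. Each is well understood in isolation. This paper asks whether their combination is stable. We consider the problem

$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$

where $f$ belongs to the class $\mathcal F_d$ of strongly convex functions on $\mathbb R^d$ with a globally Lipschitz gradient. The solution is denoted by $x^*$, and all gradients are exact. Hence, any failure that we find is unrelated to noise, nonsmoothness, or unbounded level sets.

### 1.1 Baseline Algorithm: AdaGrad with Nesterov Momentum

Kovalev (2025) combined AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) with the momentum of Nesterov (1983). With $\alpha_k=2/(k+2)$ and coordinate-wise operations, the method reads

$$g_k=\nabla f(\alpha_kx_k+(1-\alpha_k)\bar x_k),\quad x_{k+1}=x_k-\frac{\eta\, g_k/\alpha_k}{\sqrt{\delta+\sum_{j=0}^k g_j^2/\alpha_j^2}},\quad \bar x_{k+1}=\alpha_kx_{k+1}+(1-\alpha_k)\bar x_k.\tag{2}$$

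For convex functions that are smooth with respect to a diagonal matrix $\mathbf L$, he proved the rate $\tilde{\mathcal O}(\operatorname{tr}(\mathbf L)\mathcal R^2/k^2)$ for small $\delta$. This bound shows a benefit from both components, and it was proposed as an explanation for the success of Adam. Xie et al. (2025b) extended it to noncommuting matrix preconditioners.

### 1.2 The Bounded Iterates Assumption

This rate requires $\eta=2\mathcal R$ and $\max_k\|x_k-x^*\|_\infty\le\mathcal R$. Since the iterates depend on $\eta$, the condition cannot be checked in advance. It can be enforced by projections (Kovalev, 2025), or by a different update that never leaves a prescribed ball (Jiang et al., 2026; Kovalev, 2026). Both approaches need a ball that contains the solution.

There are good reasons to expect that no safeguard is needed for problem (1). Without momentum, AdaGrad converges for every $\eta$ (Traoré and Pauwels, 2021). With a scalar stepsize, the accelerated method also converges without projections (Liu et al., 2023). This leads to our first question:

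> **Q1.** *Does AdaGrad with Nesterov momentum converge on smooth, strongly convex problems when its iterates are unconstrained?*

### 1.3 Moving Averages and the Amount of Momentum

Practical methods replace the sum in (2) with an exponential moving average (EMA). They also vary the averaging weights and the position of the query point. A prominent example is the schedule-free method of Defazio et al. (2024). This raises a second question:

> **Q2.** *How much momentum can an adaptively preconditioned method tolerate?*

### 1.4 Contributions and Related Work

We answer Q1 negatively and give sharp answers to Q2.

**(i)** Method (2) can satisfy $f(\bar x_k)-f(x^*)\ge ck$ for all large $k$, where $c>0$ (Theorem 1). The same holds whenever the query point puts any fixed positive weight on a polynomially weighted average of the AdaGrad iterates.

**(ii)** For AdaGrad with averaging weights $\alpha_k=(k+1)^{-\zeta}$, convergence is guaranteed for every $\zeta<1$ and fails at $\zeta=1$ (Theorem 2).

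**(iii)** For EMA preconditioners, we find the critical weight of the averaged iterate. Below it, the query points and the outputs are always bounded. Above it, they can escape at linear speed (Theorem 3).

**(iv)** For the EMA version of (2), one explicit function on $\mathbb R^2$ causes divergence for all $\eta$, $\delta$, and EMA parameters, from an open set of initial points (Theorem 4).

**Other counterexamples.** Reddi et al. (2018) showed that Adam can fail to converge on online and stochastic convex problems. Divergence of AdaGrad without momentum is known when the gradient is not globally Lipschitz (Traoré and Pauwels, 2021; Besançon and Le, 2026). On our function class, AdaGrad converges, so the failure is caused by adding momentum. Lessard et al. (2016) and Goujaud et al. (2023) constructed cycles of the heavy-ball method on $\mathcal F_d$. Those orbits are bounded and disappear when the stepsize is small enough.

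**Techniques.** We prescribe the gradients first and recover the function by interpolation (Taylor et al., 2017; Azagra and Mudarra, 2017). This strategy, and the use of time-shifted copies of a trajectory as coordinates, appear in the work of Goujaud et al. (2023). We apply these ideas to trajectories that are self-similar rather than periodic. The mechanism of divergence resembles integrator windup in control systems with saturation.

**Scope.** Our results do not contradict the conditional theorems cited above. They show that the boundedness condition cannot be removed. The functions in Theorems 1 and 3 depend on the parameters of the method, and their dimensions and condition numbers are large. We prove that divergence survives perturbations of the initial point only in Theorem 4. We do not consider weight decay.

## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\|x\|_B^2=\langle x,Bx\rangle$. Products, quotients, and roots of vectors are coordinate-wise. The letters $c,C$ denote positive constants that may change from line to line. For $Q>1$, a function $h$ on $(0,\infty)$ is *$Q$-periodic* if $h(Qa)=h(a)$. Its mean is $\mathbb M_a[h(a)]=\frac1{\ln Q}\int_1^Q h(a)\frac{da}{a}$.

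### 2.1 Unified Momentum Framework

All methods that we study are instances of the following algorithm.

> **Algorithm 1** (Adaptive preconditioning with momentum)
>
> **input:** $x_0=\bar x_0\in\mathbb R^d$, $\eta,\delta>0$, $\gamma\in[0,1]$
>
> **for** $k=0,1,2,\ldots$ **do**
> 1. $y_k=(1-\beta_k)x_k+\beta_k\bar x_k$ and $g_k=\nabla f(y_k)$
> 2. $s_k=-\eta\lambda_kg_k\big/\sqrt{\delta+\sum_{j=0}^k\gamma^{k-j}\lambda_j^2g_j^2}$
> 3. $x_{k+1}=x_k+s_k$ and $\bar x_{k+1}=\alpha_kx_{k+1}+(1-\alpha_k)\bar x_k$

The choice $\gamma=1$ gives the AdaGrad preconditioner, and $\gamma<1$ gives the EMA preconditioner. Except in Theorem 2, we work under the following assumption.

**Assumption 1.** *The parameters satisfy the following properties:*

- **(A1.1)** $\alpha_k\in(0,1]$, $\alpha_0=1$, *and* $k\alpha_k\to r\in(0,\infty)$.
- **(A1.2)** *Either* $\beta_k\equiv\beta\in(0,1]$, *or* $\beta_k=1-\alpha_k$, *in which case we set* $\beta=1$.
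- **(A1.3)** $\lambda_k>0$, *and* $\lambda_k/k^q$ *has a finite positive limit for some* $q\ge0$.

**Table 1.** Momentum schemes that satisfy Assumption 1.

| Scheme | $\alpha_k$ | $\beta_k$ | $\lambda_k$ | $r$ |
|---|---|---|---|---|
| Nesterov momentum, method (2) | $2/(k+2)$ | $1-\alpha_k$ | $1/\alpha_k$ | $2$ |
| Anytime averaging (Cutkosky, 2019) | $\lambda_k/\sum_{j\le k}\lambda_j$ | $1$ | $(k+1)^q$ | $q+1$ |
| Schedule-free (Defazio et al., 2024) | $1/(k+1)$ | $\beta$ | $1$ | $1$ |

Replacing $(f(x),\eta,x_0)$ with $(tf(x/t),t\eta,tx_0)$ multiplies all iterates by $t$. Therefore, in all lemmas and proofs we use the normalization

$$\eta=1\ \text{ if }\gamma=1,\qquad \eta=(1-\gamma)^{-1/2}\ \text{ if }\gamma<1.$$

Algorithm 1 can also be run on a prescribed sequence $g_0,g_1,\ldots$, with no function present. The coordinates then evolve independently. The next two lemmas hold for such runs. Lemma 1 splits the motion of the query point into the current step and inertia.

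**Lemma 1.** *Let $e_k=x_k-\bar x_k$. Then*

$$e_k=\textstyle\sum_{j<k}\pi_{jk}s_j,\qquad y_{k+1}-y_k=\sigma_ks_k+\tau_ke_k,\tag{3}$$

*where $\pi_{jk}\in[0,1]$, $\pi_{0k}=0$, $\sigma_k\in(0,1]$, and $\tau_k\ge0$. Moreover, as $k\to\infty$,*

$$\max_{j<k}|\pi_{jk}-(j/k)^r|\to0,\qquad\sigma_k\to1-\beta,\qquad k\tau_k\to\beta r.$$

Lemma 2 shows that the EMA preconditioner acts on large gradients like the sign function.

**Lemma 2.** *Let $\gamma<1$, and let a scalar sequence satisfy $|g_{k+1}-g_k|\le C$.*

1. *For every $\varepsilon>0$, we have $|s_k+\operatorname{sign}g_k|\le\varepsilon$ once $k$ and $|g_k|$ exceed a threshold. The threshold depends only on $\varepsilon$, $C$, and the parameters of the algorithm.*
2. $\limsup_k|e_k|/k\le1/(r+1)$.

### 2.2 Interpolation

Given points $y_k$, vectors $g_k$, and numbers $F_k$, define the gaps

$$D_{lk}=F_l-F_k-\langle g_k,y_l-y_k\rangle.$$

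The next lemma is a form of the interpolation theorems of Taylor et al. (2017) and Azagra and Mudarra (2017). We include its short proof.

**Lemma 3.** *Let $\kappa\in(0,1]$. Suppose that for all $k,l$ in a possibly infinite index set,*

$$D_{lk}\ge\kappa\left(\|y_l-y_k\|^2+\|g_l-g_k\|^2\right).\tag{4}$$

*Then there is $f\in\mathcal F_d$ with $\nabla f(y_k)=g_k$ for all $k$.*

If the points $y_k$ come from a run on the sequence $g_k$, then by induction Algorithm 1 applied to this $f$ reproduces that run.

## 3 Divergence of AdaGrad with Momentum

### 3.1 General Construction

Each coordinate in our construction repeats a two-part cycle. First, a small gradient launches $x_k$ over a long distance. The average $\bar x_k$ lags behind, so $y_k$ keeps moving after the launch ends. Second, the coordinate meets a much larger opposing gradient. The preconditioner turns it into a step that is too short to stop the motion, and $y_k$ moves uphill. We stagger many such cycles so that the climb never ends.

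Let $\theta=1/2$ if $\gamma=1$, and $\theta=1$ otherwise. The iterates will grow like $\rho_k=k^\theta$, and we use $\rho$ as the time variable. With $p=r/\theta$, the continuous counterpart of (3) is the operator

$$(\mathcal Av)(\rho)=(1-\beta)v(\rho)+\beta p\int_0^1u^pv(u\rho)\,du.$$

It maps the velocity of $x$ to the velocity of $y$. The next definition describes one cycle: $\rho\varphi(\rho)$ is the gradient, and $v(\rho)$ is the resulting velocity of $x$.

**Definition 1.** *A profile is a pair $(\varphi,v)$ of $Q$-periodic functions, with $\varphi\in C^\infty$, such that the following holds.*

- *If $\gamma=1$, then $v\in C^\infty$ and*
$$\varphi(\rho)=-\frac{b(\rho)v(\rho)}{2\rho^{2q+2}},\quad\text{where}\quad b(\rho)=\exp\Big(\int_1^\rho\frac{v(u)^2}{4u}\,du\Big)\quad\text{and}\quad b(Q)=Q^{2q+2}.\tag{5}$$
- *If $\gamma<1$, then $\varphi$ has exactly two zeros per period and $v=-\operatorname{sign}\varphi$.*

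*We write $V=\mathcal Av$ and $U(\rho)=\int_0^1(1-u^p)v(u\rho)\,du$.*

Lemma 4 confirms that the discrete algorithm follows the profile.

**Lemma 4.** *Fix a profile and $a>0$. Run Algorithm 1 from $x_0=0$ on the scalar sequence $g_k=\rho_k\varphi(a\rho_k)$, and let*

$$\epsilon_k=\frac{y_{k+1}-y_k}{\rho_{k+1}-\rho_k}-V(a\rho_k).$$

*Then $\limsup_k|\epsilon_k|\le C$, where $C$ depends only on the profile and $\gamma$. Moreover, $\epsilon_k\to0$ along any subsequence on which $a\rho_k$ stays away from the jumps of $v$ in logarithmic distance. Finally, $\bar x_k/\rho_k-U(a\rho_k)\to0$.*

Next, we state the condition under which staggered cycles are consistent with a convex function. For a bounded measurable function $K$ on $(0,\infty)$, let

$$\mathcal T[K](u)=\int_1^u\big(wK(1)-K(w)\big)\,dw=\tfrac12K(1)(u-1)^2+\int_1^u\big(K(1)-K(w)\big)\,dw.\tag{6}$$

**Definition 2.** *A profile is uphill if there is $c_0>0$ such that the function $K(w)=\mathbb M_a[\varphi(a)V(aw)]$ satisfies $\mathcal T[K](u)\ge c_0(u-1)^2$ for all $u>0$.*

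**Lemma 5.** *For every uphill profile there is an integer $N$, independent of $\delta$, with the following property. Run Algorithm 1 from $x_0=0\in\mathbb R^N$ on the sequence*

$$g_{k,i}=\rho_k\varphi(Q^{i/N}\rho_k),\qquad i=1,\ldots,N.$$

*Then there are numbers $F_k$, a constant $C$, and an index $k_1\ge2$ such that:*

1. $\|y_l-y_k\|+\|g_l-g_k\|\le C|\rho_l-\rho_k|$ *for all* $k,l$;
2. $D_{lk}\ge(\rho_l-\rho_k)^2-C$ *for all* $k,l$;
3. $D_{lk}\ge(\rho_l-\rho_k)^2$ *for all* $k,l\in\{0\}\cup\{k_1,k_1+1,\ldots\}$;
4. $\liminf_k\|\bar x_k\|/\rho_k>0$.

Thus, condition (4) can fail only because of finitely many early iterations. One additional coordinate repairs them and places the solution near $x_0$.

**Lemma 6.** *Let $\gamma\in(0,1]$, and suppose that an uphill profile exists. Then for all $\delta,R>0$ there is $f\in\mathcal F_{N+1}$ with $\|x_0-x^*\|\le R$ on which Algorithm 1 satisfies*

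$$\liminf_{k\to\infty}\frac{f(\bar x_k)-f(x^*)}{k^{2\theta}}>0.$$

### 3.2 Divergence and the Critical Momentum Schedule

It remains to find an uphill profile. For the AdaGrad preconditioner, any amount of inertia is enough.

**Lemma 7.** *If $\gamma=1$, then an uphill profile exists for all $r>0$, $\beta\in(0,1]$, and $q\ge0$.*

Combining Lemmas 6 and 7 gives our main result.

**Theorem 1.** *Under Assumption 1, let $\gamma=1$. There is a dimension $d=d(r,\beta,q)$ with the following property. For all $\eta,\delta,R>0$, there is $f\in\mathcal F_d$ with $\|x_0-x^*\|\le R$ on which Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\frac{f(\bar x_k)-f(x^*)}{k}>0.$$

This growth is the fastest possible up to a logarithm. Indeed, on every $f\in\mathcal F_d$, the AdaGrad steps satisfy $\sum_{j<k}\|s_j\|^2=\mathcal O(\ln k)$, which gives $f(\bar x_k)-f(x^*)=\mathcal O(k\ln k)$.

The next theorem shows that the scale $\alpha_k\asymp1/k$ is critical.

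**Theorem 2.** *Let $\gamma=1$, $\beta_k\equiv1$, $\lambda_k\equiv1$, and $\alpha_k=(k+1)^{-\zeta}$. If $\zeta\in[0,1)$, then for all $d$, $f\in\mathcal F_d$, $x_0$, $\eta$, and $\delta$,*

$$\textstyle\sum_{k=0}^\infty\big(f(\bar x_k)-f(x^*)\big)<\infty.$$

*If $\zeta=1$, then the method can diverge as in Theorem 1.*

### 3.3 Related Algorithms

**Connection with accelerated AdaGrad.** Theorem 1 applies to method (2). In particular, the tuning $\eta=2R$ does not prevent divergence when $R$ bounds only the initial distance. For this tuning, rescaling $x$ and $f$ reduces the problem to $\eta=\delta=1$. Hence, the dimension and the condition number of the example are absolute constants.

**Connection with DASGO, ASGO, and Shampoo.** For $X\in\mathbb R^{d\times d}$, let

$$F(X)=f(X_{11},\ldots,X_{dd})+\tfrac12\textstyle\sum_{i\ne j}X_{ij}^2.$$

This function is smooth and strongly convex, and its gradient at a diagonal matrix is diagonal. On diagonal gradients, DASGO, ASGO/One-sided Shampoo (An et al., 2025; Xie et al., 2025a), and Shampoo (Gupta et al., 2018) all reduce to AdaGrad, up to a rescaling of $\eta$ and $\delta$. Hence, Theorem 1 holds for each of these preconditioners with each scheme in Table 1.

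**Connection with schedule-free AdaGrad.** For $\beta=0$, the schedule-free method is AdaGrad with output averaging, and it converges. By Theorem 1, it can diverge for every $\beta>0$.

## 4 Momentum and Exponential Moving Averages

### 4.1 The Stability Threshold

An EMA preconditioner forgets old gradients, so a coordinate can brake as fast as it was launched. By Lemmas 1 and 2, braking moves $y_k$ at speed $1-\beta$, while inertia moves it at speed at most $\beta r/(r+1)$. The two are equal at

$$\beta_*=\frac{r+1}{2r+1}.$$

**Lemma 8.** *If $\gamma<1$ and $\beta>\beta_*$, then an uphill profile exists.*

Together with Lemma 6, this gives the first half of the following dichotomy.

**Theorem 3.** *Under Assumption 1, let $\gamma\in(0,1)$.*

1. *If $\beta>\beta_*$, then there is a dimension $d=d(r,\beta,\gamma)$ with the following property. For all $\eta,\delta,R>0$, there is $f\in\mathcal F_d$ with $\|x_0-x^*\|\le R$ on which*
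$$\liminf_{k\to\infty}\frac{f(\bar x_k)-f(x^*)}{k^2}>0.$$
2. *If $\beta<\beta_*$, then the sequences $y_k$ and $\bar x_k$ are bounded for all $d$, $f\in\mathcal F_d$, $x_0$, $\eta$, and $\delta$.*

We leave the case $\beta=\beta_*$ open.

**Connection with Schedule-Free Adam.** Without weight decay, the method of Defazio et al. (2024) is the last row of Table 1 with $\gamma<1$. It also uses bias correction, a finite warm-up, and a stabilizing constant outside the square root, none of which affects the proof. Since $r=1$, its threshold is $\beta_*=2/3$, and the default $\beta=0.9$ lies in the unstable range.

### 4.2 An Explicit Example in the Plane

For Nesterov momentum, we have $\beta=1>\beta_*$. In this case, divergence does not require a function tailored to the parameters. Let

$$f(x)=\big((20x_1+x_2)^{64}+(20x_2-x_1)^{64}\big)^{1/32}+x_1^2+x_2^2,\qquad x=(x_1,x_2)\in\mathbb R^2.\tag{7}$$

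**Theorem 4.** *The function (7) belongs to $\mathcal F_2$. There is a union $\mathcal C$ of four sectors, covering more than one fifth of all directions, with the following property. Use the first row of Table 1 with any $\eta,\delta>0$ and $\gamma\in[0,1)$. Then for all $x_0\in\mathcal C$ of sufficiently large norm,*

$$\liminf_{k\to\infty}f(\bar x_k)/k^2>0.$$

# Appendix

## A Proofs for Section 2

### A.1 Proof of Lemma 1

We have $e_0=0$ and $e_{k+1}=(1-\alpha_k)(e_k+s_k)$. Hence, $\pi_{jk}=\prod_{l=j}^{k-1}(1-\alpha_l)$. By (A1.1), $\pi_{jk}-(j/k)^r\to0$ uniformly over $j\ge\varepsilon k$, for every $\varepsilon>0$. Both quantities are nonnegative and nondecreasing in $j$, so the convergence is uniform over all $j<k$.

Since $y_k=x_k-\beta_ke_k$, the second identity in (3) holds with

$$\sigma_k=1-\beta_{k+1}(1-\alpha_k)\ge\alpha_k,\qquad\tau_k=\beta_k-\beta_{k+1}(1-\alpha_k).$$

In the two cases of (A1.2), $\tau_k$ equals $\beta\alpha_k$ and $(1-\alpha_k)\alpha_{k+1}$, respectively. The remaining claims follow. ∎

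### A.2 Proof of Lemma 2

Let $S_k=\delta+\sum_{j\le k}\gamma^{k-j}\lambda_j^2g_j^2$ and $S_{-1}=\delta$. Then

$$\frac{S_k}{\lambda_k^2g_k^2}=\frac{\delta}{\lambda_k^2g_k^2}+\sum_{n=0}^k\gamma^n\Big(\frac{\lambda_{k-n}g_{k-n}}{\lambda_kg_k}\Big)^2.$$

As $k\to\infty$ and $|g_k|\to\infty$, the $n$-th summand tends to $\gamma^n$ and is bounded by a constant times $\gamma^n(1+n)^2$. Hence, the right-hand side tends to $1/(1-\gamma)=\eta^2$. This proves the first claim.

For the second claim, we have

$$s_k^2\overset{(a)}{\le}\eta^2\Big(1-\gamma\frac{S_{k-1}}{S_k}\Big)\overset{(b)}{\le}1+\eta^2\gamma\ln\frac{S_k}{S_{k-1}},$$

where (a) uses $\lambda_k^2g_k^2\le S_k-\gamma S_{k-1}$, and (b) uses $u\ge1+\ln u$. Also, $S_k\ge\delta$, and $S_k$ grows at most polynomially. So the sum of $s_j^2$ over any $n$ consecutive indices below $k$ is at most $n+\mathcal O(\ln k)$.

Fix $m$, and split $[0,k)$ into $m$ equal windows. By the Cauchy–Schwarz inequality, the sum of $|s_j|$ over each window is at most $k/m+o(k)$. Lemma 1 then gives $\limsup_k|e_k|/k\le\frac1m\sum_{i=1}^m(i/m)^r$. Now let $m\to\infty$. ∎

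### A.3 Proof of Lemma 3

Let $\tilde g_k=g_k-\kappa y_k$, $\tilde F_k=F_k-\frac\kappa2\|y_k\|^2$, and $L=2/\kappa$. The gaps of the modified data satisfy

$$\tilde D_{lk}=D_{lk}-\tfrac\kappa2\|y_l-y_k\|^2\ge\tfrac1{2L}\|\tilde g_l-\tilde g_k\|^2.$$

Define the affine functions $\ell_k(x)=\tilde F_k+\langle\tilde g_k,x-y_k\rangle+\frac1{2L}\|\tilde g_k\|^2$ and the points $p_l=y_l-\tilde g_l/L$. Then

$$\ell_l(p_l)-\ell_k(p_l)=\tilde D_{lk}-\tfrac1{2L}\|\tilde g_l-\tilde g_k\|^2\ge0.$$

Hence, $h=\sup_k\ell_k$ is a proper closed convex function, and $\tilde g_l\in\partial h(p_l)$. Its Moreau envelope $\tilde f(x)=\min_z\{h(z)+\frac L2\|x-z\|^2\}$ is convex, has an $L$-Lipschitz gradient, and satisfies $\nabla\tilde f(y_l)=\tilde g_l$. Take $f=\tilde f+\frac\kappa2\|\cdot\|^2$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 4

Write $\Delta_k=\rho_{k+1}-\rho_k\sim\theta\rho_k/k$. We first show that $s_k/\Delta_k$ is bounded and that

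$$s_k/\Delta_k-v(a\rho_k)\to0\quad\text{away from the jumps of }v.\tag{8}$$

Let $\gamma<1$. Then $\Delta_k=1$ and $|s_k|\le\eta$. The sequence $g_k=k\varphi(ak)$ has bounded increments, and $|g_k|\to\infty$ away from the zeros of $\varphi$. So (8) follows from Lemma 2.

Let $\gamma=1$. By (5), we have $(b^2)'=b^2v^2/(2\rho)$, and $b(\rho)/\rho^{2q+2}$ is positive and $Q$-periodic. The substitution $t=\rho^2$ gives

$$\int_0^kt^{2q+1}\varphi(a\sqrt t)^2\,dt=a^{-4q-4}\,b(a\rho_k)^2\asymp k^{2q+2}.$$

The sum $\sum_{j\le k}j^{2q}g_j^2$ differs from this integral by $\mathcal O(k^{2q+1})$. Using (A1.3), we obtain

$$s_k=-(1+o(1))\frac{k^q\rho_k\varphi(a\rho_k)}{a^{-2q-2}\,b(a\rho_k)}=(1+o(1))\frac{v(a\rho_k)}{2\rho_k},$$

which gives (8). In both cases, $\limsup_k|s_k|/\Delta_k$ is bounded in terms of the profile and $\gamma$.

Next, since $(j/k)^r=(\rho_j/\rho_k)^p$, Lemma 1 gives

$$\frac{e_k}{\rho_k}=\sum_{j<k}\Big(\frac{\rho_j}{\rho_k}\Big)^p\frac{s_j}{\Delta_j}\cdot\frac{\Delta_j}{\rho_k}+o(1)=\int_0^1u^pv(au\rho_k)\,du+o(1).\tag{9}$$

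To justify the last step, discard the indices with $\rho_j\le\varepsilon\rho_k$, and those for which $a\rho_j$ is within logarithmic distance $\varepsilon$ of a jump. Their total weight $\sum\Delta_j/\rho_k$ is $\mathcal O(\varepsilon)+o(1)$. By (8), the rest is a Riemann sum up to an error $o(1)$.

The same argument gives $x_k/\rho_k=\int_0^1v(au\rho_k)\,du+o(1)$, which proves the claim about $\bar x_k=x_k-e_k$. Finally, $\tau_k\rho_k/\Delta_k\to\beta p$. Substituting (8) and (9) into (3) proves both claims about $\epsilon_k$. ∎

### B.2 Proof of Lemma 5

Let $a_i=Q^{i/N}$ and $G_i(\rho)=\rho\varphi(a_i\rho)$, with $G(0)=0$. Let $Y$ be the piecewise linear curve with $Y(\rho_k)=y_k$. We have $G_i'(\rho)=\psi(a_i\rho)$, where $\psi=(\rho\varphi)'$ is smooth and $Q$-periodic. So $G$ is Lipschitz, and so is $Y$ by Lemma 4. This proves claim 1.

Set $F_k=\int_0^{\rho_k}\langle G(w),Y'(w)\rangle\,dw$. With $\rho=\rho_k$ and $\rho'=\rho_l$, we have

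$$D_{lk}=\int_\rho^{\rho'}\langle G(w)-G(\rho),Y'(w)\rangle\,dw.\tag{10}$$

We approximate the integrand in two steps. In both, $C$ does not depend on $N$ or $\delta$.

First, for each $w$, at most two of the points $a_iw$ are within logarithmic distance $\ln Q/(3N)$ of a jump of $v$. By Lemma 4, there is $w_0$, which may depend on $N$ and $\delta$, such that

$$\textstyle\sum_{i=1}^N|Y_i'(w)-V(a_iw)|\le C\qquad\text{for almost all }w\ge w_0.\tag{11}$$

Second, the quotient $(w\varphi(aw)-\rho\varphi(a\rho))/(w-\rho)$ is the average of $\psi(au)$ over $u$ between $\rho$ and $w$. Hence, its product with $V(aw)$ is a $Q$-periodic function of $a$ whose variation over a period is bounded uniformly in $\rho$ and $w$. The sum of such a function over the points $a_i$ differs from $N$ times its mean by at most this variation. Therefore,

$$\Big|\sum_{i=1}^N\big(G_i(w)-G_i(\rho)\big)V(a_iw)-N\big(wK(1)-\rho K(w/\rho)\big)\Big|\le C|w-\rho|.\tag{12}$$

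Since the profile is uphill,

$$\int_\rho^{\rho'}\big(wK(1)-\rho K(w/\rho)\big)\,dw=\rho^2\,\mathcal T[K](\rho'/\rho)\ge c_0(\rho'-\rho)^2.\tag{13}$$

The inequalities (12) and (13) extend to $\rho=0$ and $\rho'=0$ by continuity. We now combine (10)–(13) with the bound $|G_i(w)-G_i(\rho)|\le C|w-\rho|$. This gives

$$D_{lk}\ge(Nc_0-C)(\rho'-\rho)^2-C_1|\rho'-\rho|\cdot\mathbf 1[\min(\rho,\rho')<w_0].$$

The last term accounts for $w<w_0$, and $C_1$ may depend on $N$ and $\delta$. Choose $N$ with $Nc_0-C\ge2$, and then $k_1\ge2$ with $\rho_{k_1}\ge\max(w_0,C_1)$. Claims 2 and 3 follow.

Finally, $U$ is continuous and $Q$-periodic, and $(\rho U)'=p\rho^{-p-1}\int_0^\rho u^pv(u)\,du$. If $U\equiv0$, then $v=0$ almost everywhere, which is impossible for an uphill profile. Hence, for all large enough $N$, we have $\inf_\rho\max_i|U(a_i\rho)|>0$. We include this requirement in the choice of $N$. Claim 4 then follows from Lemma 4. ∎

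### B.3 Proof of Lemma 6

By translation, let $x_0=0$. Take the run from Lemma 5, and add one coordinate with gradients

$$h_0=-M,\qquad h_k=M\varepsilon\max(k_1-k,0)\quad\text{for }k\ge1,$$

where $M\ge1$ and $\varepsilon>0$. Denote its steps by $s_k'$ and its query points by $z_k$.

**The additional coordinate.** Each $|s_k'|$ is nondecreasing in $M$. Let $s'>0$ be the value of $s_0'$ at $M=1$. We have $s_k'=0$ for $k\ge k_1$, and

$$0<-s_k'\le\eta\varepsilon k_1\lambda_k/(\gamma^{k/2}\lambda_0)\qquad\text{for }1\le k<k_1.$$

Fix $\varepsilon$ so that $\sum_{k\ge1}|s_k'|\le s'/2$ for every $M$. Since $\pi_{0k}=0$, the lag $e_k$ of this coordinate is nonpositive. By Lemma 1, for all $k\ge1$,

$$z_k\ge s'/2\qquad\text{and}\qquad z_k-z_{k+1}\ge\sigma_k|s_k'|.$$

For $k\ge k_1$, we also have $|z_{k+1}-z_k|\le C\tau_k\le C(\rho_{k+1}-\rho_k)$.

**The solution.** Add an index $*$ with $\rho_*=0$, $y_*=g_*=0$, and $F_*=0$. These values coincide with those of the index $0$. Let $z_*=\min(R,s'/4)$ and $h_*=0$. Then

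$$0=z_0<z_*<z_{k_1}<\cdots<z_1.$$

Let $H$ be a function whose derivative is the piecewise linear interpolant of the values $h_k$ at these knots. Then $H$ is convex on $[z_0,z_1]$, and $H'(z_k)=h_k$ for every index $k$, including $*$. Consider the points $(y_k,z_k)$, the gradients $(g_k,h_k)$, and the values $F_k+H(z_k)$. Their gaps are $D_{lk}+D'_{lk}$, where

$$D'_{lk}=H(z_l)-H(z_k)-h_k(z_l-z_k)\ge0.$$

**Verification of (4).** Suppose that $k\ne l$ and one of them lies in $\{0,\ldots,k_1-1\}$. Then the segment between $z_k$ and $z_l$ contains an interval between consecutive knots that has length at least $c$ and on which $H'$ increases by at least $cM$. Here $c$ does not depend on $M$. Thus, $D'_{lk}\ge c^2M/2$. By claim 2 of Lemma 5, we can fix $M$ so that $D_{lk}+D'_{lk}\ge(\rho_l-\rho_k)^2+1$ for all such pairs. The sequences $z_k$ and $h_k$ are bounded, so claim 1 gives (4) for these pairs with some $\kappa>0$.

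For all other pairs, $h_k=h_l=0$ and $|z_l-z_k|\le C|\rho_l-\rho_k|$. Claims 1 and 3 then give (4), possibly with a smaller $\kappa$.

Lemma 3 yields $f\in\mathcal F_{N+1}$ that reproduces the run and has zero gradient at $x^*=(0,z_*)$. We have $\|x^*\|\le R$. Claim 4 and strong convexity complete the proof. ∎

### B.4 Proof of Lemma 7

We use the following estimates here and in the proof of Lemma 8.

**Lemma 9.** *Let $K$ be a bounded measurable function on $(0,\infty)$, and let $u>0$.*

1. *If $K$ is nonincreasing, then $\mathcal T[K](u)\ge\frac12K(1)(u-1)^2$.*
2. *If $|K(w)|\le M$ and $|wK'(w)|\le M$ for all $w$, then $|\mathcal T[K](u)|\le2M(u-1)^2$.*
3. *Let $\varepsilon\le1/2$ and $|K|\le1$. If $|K(w)|\le\varepsilon$ and $|wK'(w)|\le\varepsilon$ on $[\varepsilon,1/\varepsilon]$, then $|\mathcal T[K](u)|\le10\varepsilon(u-1)^2$.*

*Proof.* We use the second expression in (6). The first claim is immediate. The second follows from $|K(1)-K(w)|\le M\min(2,|\ln w|)\le3M|w-1|$. For the third, apply this bound on $[\varepsilon,1/\varepsilon]$. The rest of the integral is at most $2\varepsilon$ if $u<\varepsilon$, and at most $2u$ if $u>1/\varepsilon$. In either case, it is at most $8\varepsilon(u-1)^2$. ∎

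Note that $\mathcal A$ preserves nonnegativity, does not increase the supremum norm, and commutes with dilations and with $\rho\frac{d}{d\rho}$.

**A single launch.** Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and support in $[1,2]$. Let $I=\int\chi(\rho)^2\frac{d\rho}\rho$ and $W=\mathcal A\chi$. Then $W\ge0$, and $W=0$ on $(0,1]$. Since $\beta>0$, the function $W$ is a positive multiple of $\rho^{-p-1}$ on $[2,\infty)$. Fix $S>2$ such that $aW(a)\le\int_2^aW$ for all $a\ge S$. We claim that

$$\mathcal T[W(a\,\cdot)](u)\ge\tfrac12W(a)(u-1)^2\qquad\text{for all }a\ge S,\ u>0.\tag{14}$$

If $au\ge2$, this follows from (6) because $W$ decreases on $[2,\infty)$. If $au<2$, the last integral in (6) equals

$$\int_u^1\big(W(aw)-W(a)\big)\,dw\ge\frac1a\int_2^aW-W(a)\ge0.$$

**The profile.** For a large parameter $A$, let $\ln Q=I(A^2+A)/(8q+8)$ and

$$v(\rho)=\sum_{j\in\mathbb Z}\Big(A\,\chi(Q^{-j}\rho)-\sqrt A\,\chi(Q^{-j}\rho/S)\Big).$$

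For large $A$, we have $Q\ge4S$, so the bumps are disjoint. Then $b(Q)=\exp(I(A^2+A)/4)=Q^{2q+2}$, and (5) defines a profile. Below, $c$ and $C$ do not depend on $A$.

Write $V=AV_-+AV_+-\sqrt A\,V_0$, where

$$V_-=\sum_{j\le0}W(Q^{-j}\,\cdot),\qquad V_+=\sum_{j\ge1}W(Q^{-j}\,\cdot),\qquad V_0=\sum_{j\in\mathbb Z}W(Q^{-j}\cdot/S).$$

All three functions take values in $[0,1]$. For $a\in[S,2S]$ and large $A$,

$$\mathcal T[V(a\,\cdot)](u)\overset{(a)}{\ge}\Big(\tfrac12AW(2S)-\frac{20SA}{Q}-C\sqrt A\Big)(u-1)^2\ge cA(u-1)^2,\tag{15}$$

where (a) uses (14) for each term of $V_-$, Lemma 9(3) with $\varepsilon=2S/Q$ for $V_+$, which vanishes on $(0,Q]$, and Lemma 9(2) for $V_0$. For every $a$, Lemma 9(2) also gives

$$|\mathcal T[V(a\,\cdot)](u)|\le CA(u-1)^2.\tag{16}$$

**The opposing gradient dominates.** On $[1,Q]$, the function $\varphi$ is supported in $[1,2]\cup[S,2S]$. On $[1,2]$, we have $|\varphi|\le Ab(2)$. On $[S,2S]$, we have $-\sqrt A\le v\le0$, so $\varphi\ge c\,bv^2/\sqrt A$. Since $b'=bv^2/(4\rho)$,

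$$\int_S^{2S}\varphi(a)\frac{da}a\ge\frac{c}{\sqrt A}\big(b(2S)-b(S)\big)=\frac{c\,b(2)}{\sqrt A}\big(e^{IA/4}-1\big).$$

Combining this with (15) and (16), we obtain

$$\ln Q\cdot\mathcal T[K](u)=\int_1^Q\varphi(a)\,\mathcal T[V(a\,\cdot)](u)\frac{da}a\ge Ab(2)\Big(\frac{c(e^{IA/4}-1)}{\sqrt A}-CA\Big)(u-1)^2.$$

The bracket is positive for large $A$, so the profile is uphill. ∎

### B.5 Proof of Theorem 2

For $\zeta=1$, Assumption 1 holds and Theorem 1 applies. Let $\zeta<1$. Assume that $x^*=0$, $f(x^*)=0$, and $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. Here $y_k=\bar x_k$. Define

$$f_k=f(y_k),\qquad B_k=\operatorname{diag}\Big(\sqrt{\delta+\textstyle\sum_{j\le k}g_j^2}\Big),\qquad n_k=\|g_k\|^2_{B_k^{-1}},\qquad T_k=1/\alpha_k-1.$$

Note that $\operatorname{tr}(B_k-B_{k-1})\le n_k$.

**Step 1: growth of the preconditioner.** The steps are bounded, so $\|g_k\|=\mathcal O(k)$ and $\det B_k=\mathcal O(k^{3d/2})$. Hence,

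$$\textstyle\sum_{j\le k}\|s_j\|^2\le2\ln(\det B_k/\det B_{-1})=\mathcal O(\ln k).$$

For $j\le k$, we have $\|e_{j+1}\|\le(1-\alpha_k)(\|e_j\|+\|s_j\|)$. This gives $\sum_{j\le k}\|e_j\|^2\le\alpha_k^{-2}\sum_{j\le k}\|s_j\|^2$. By smoothness,

$$f(x_{j+1})\le f(x_j)-n_j+L\|e_j\|\|s_j\|+\tfrac L2\|s_j\|^2.$$

Summing over $j\le k$ gives $\operatorname{tr}B_k=\mathcal O(k^\zeta\ln k)=o(k)$.

Next, split the coordinates according to whether the corresponding entry of $B_k$ tends to infinity. If it stays bounded, the squared gradients of that coordinate are summable. Since $\|g_k\|^2\le2Lf_k$, we obtain

$$n_k\le\varepsilon_kf_k+m_k,\qquad\text{where }\varepsilon_k\to0,\quad m_k\ge0,\quad\textstyle\sum_km_k<\infty.\tag{17}$$

**Step 2: an energy inequality.** Since $e_k=T_{k-1}(y_k-y_{k-1})$, convexity gives $\langle g_k,e_k\rangle\ge T_{k-1}(f_k-f_{k-1})$ and $\langle g_k,y_k\rangle\ge f_k$. Let $E_k=\|e_k+s_k\|_{B_k}^2$. Then

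$$\|e_{k+1}\|_{B_k}^2+\alpha_kE_k\le E_k=\|e_k\|_{B_k}^2-2\langle g_k,e_k\rangle+n_k,$$

$$\|x_{k+1}\|_{B_k}^2=\|x_k\|_{B_k}^2-2\langle g_k,y_k+e_k\rangle+n_k.$$

Let $\Phi_k=\|x_k\|^2_{B_{k-1}}+\|e_k\|^2_{B_{k-1}}+4T_{k-1}f_{k-1}$, and let $\omega_k$ be the largest entry of $B_kB_{k-1}^{-1}$. We add the two relations and use $T_k-T_{k-1}\to0$. For large $k$, this gives

$$\Phi_{k+1}+\alpha_kE_k+f_k\le\omega_k\Phi_k+2n_k,\qquad\omega_k\le\min\Big(\frac{\det B_k}{\det B_{k-1}},\ 1+\frac{n_k}{\sqrt\delta}\Big).\tag{18}$$

**Step 3: the energy is bounded along a subsequence.** Since $x_{k+1}=y_k+(e_k+s_k)$, Step 1 gives

$$\Phi_{k+1}\le3E_k+\big(4\operatorname{tr}(B_k)/\mu+4T_k\big)f_k\le o(k)\,(\alpha_kE_k+f_k).$$

By (17) and (18), we have $(1+1/k)^{2d}\Phi_{k+1}\le\omega_k\Phi_k+2m_k$ for all $k\ge k_0$, where $k_0$ is large enough. With $P_k=k^{2d}/\det B_{k-1}$, this implies

$$P_{k+1}\Phi_{k+1}\le P_k\Phi_k+2P_km_k.$$

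Since $P_k\to\infty$, there are infinitely many $k$ with $P_k=\max_{j\le k}P_j$. For each such $k\ge k_0$, we have $\Phi_k\le C_0:=\Phi_{k_0}+2\sum_jm_j$.

**Step 4: the energy stays bounded.** Let $C_1=2+(C_0+1)/\sqrt\delta$. Choose $k_2\ge k_0$ with $\Phi_{k_2}\le C_0$, so large that $C_1\varepsilon_k\le1/2$ for $k\ge k_2$ and $C_1\sum_{k\ge k_2}m_k\le1$. If $k\ge k_2$ and $\Phi_k\le C_0+1$, then (17) and (18) give

$$\Phi_{k+1}+\tfrac12f_k\le\Phi_k+C_1m_k.$$

By induction, $\Phi_k\le C_0+1$ for all $k\ge k_2$. Summing the last inequality gives $\sum_kf_k<\infty$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 8

Here $p=r$. Let $v_\infty(\rho)=\operatorname{sign}(1-\rho)$ and $V_\infty=\mathcal Av_\infty$. The function $V_\infty$ is nonincreasing, and its right limit at $1$ is $\beta r/(r+1)-(1-\beta)>0$. Fix $\bar a\in(1,2)$ with $V_\infty(\bar a)>0$. By Lemma 9(1),

$$\mathcal T[V_\infty(a\,\cdot)](u)\ge\tfrac12V_\infty(\bar a)(u-1)^2\qquad\text{for }a\in(1,\bar a).$$

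For $Q>4$, let $\varphi_1(\rho)=\sin(2\pi\ln\rho/\ln Q)$ and $v=-\operatorname{sign}\varphi_1$. Then $v=v_\infty$ on $(Q^{-1/2},Q^{1/2})$. On this interval, $V-V_\infty=c_Q\rho^{-r-1}$ with $|c_Q|\le2Q^{-(r+1)/2}$. Also, $|V-V_\infty|\le2$ everywhere. We apply Lemma 9(3) to $\frac12(V-V_\infty)(a\,\cdot)$, and fix $Q$ so large that

$$\mathcal T[V(a\,\cdot)](u)\ge\tfrac14V_\infty(\bar a)(u-1)^2\qquad\text{for }a\in(1,\bar a).$$

Let $\varphi_0\ge0$ be a nonzero smooth $Q$-periodic function whose support within $[1,Q]$ lies in $(1,\bar a)$. For every $\varepsilon>0$, the function $\varphi=\varphi_0+\varepsilon\varphi_1$ has the same sign as $\varphi_1$, so $(\varphi,v)$ is a profile.

Write $K=K_0+\varepsilon K_1$ accordingly. The last inequality gives $\mathcal T[K_0](u)\ge c(u-1)^2$. The function $K_1(w)=\mathbb M_a[\varphi_1(a/w)V(a)]$ is smooth and $Q$-periodic, so Lemma 9(2) gives $|\mathcal T[K_1](u)|\le C(u-1)^2$. Hence, the profile is uphill for small $\varepsilon$. ∎

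### C.2 Proof of Theorem 3

The first claim follows from Lemmas 6 and 8.

Let $\beta<\beta_*$, so that $\beta_k\equiv\beta<1$. Since $\|s_k\|_\infty\le\eta$, Lemma 1 gives $\|y_{k+1}-y_k\|\le C$. So the gradients have bounded increments, and Lemma 2 applies to every coordinate. For each $\varepsilon>0$ and all large $k$, it gives

$$\langle g_k,s_k\rangle\le-(1-\varepsilon)\|g_k\|_1+C_\varepsilon,\qquad\tau_k\|e_k\|_\infty\le\frac{\beta r}{r+1}+\varepsilon.$$

We have $1-\beta>\beta r/(r+1)$. Taking $\varepsilon$ small, and using (3) and smoothness, we obtain for large $k$

$$f(y_{k+1})\le f(y_k)-c\|g_k\|_1+C.$$

By strong convexity, $f(y_k)$ decreases whenever it is above a fixed level, and it never increases by more than $C$. Hence, $y_k$ is bounded.

Finally, $x_k-\bar x_k=(y_k-\bar x_k)/(1-\beta)$, so

$$\bar x_{k+1}=\Big(1-\frac{\alpha_k}{1-\beta}\Big)\bar x_k+\frac{\alpha_k}{1-\beta}\big(y_k+(1-\beta)s_k\big).$$

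For large $k$, this is a convex combination of $\bar x_k$ and a point from a bounded set. Hence, $\bar x_k$ is bounded. ∎

### C.3 Proof of Theorem 4

The normalization of $\eta$ multiplies $f$ by a positive constant, which does not affect the argument. In Steps 1–3, the subscripts $1,2$ denote coordinates.

**Step 1: signs of the gradient.** The first term of (7) is a squared norm, so $f$ is strongly convex. The function $f$ is $C^2$ away from $0$ and homogeneous of degree two, so its Hessian is bounded. It is also invariant under quarter turns.

With $u=20y_1+y_2$ and $w=20y_2-y_1$, we have

$$\tfrac12\partial_1f(y)=\frac{20u^{63}-w^{63}}{(u^{64}+w^{64})^{31/32}}+y_1.$$

This is positive at $y=(1,1)$. At $y=(9,11)$, we have $(u,w)=(191,211)$ and $20(u/w)^{63}<1/2$, so the value is at most $-211/4+9<0$.

The derivative $\partial_1f$ is odd, homogeneous, and strictly increasing in $y_1$. Together with the rotational symmetry, this gives $\varepsilon\in(9/11,1)$ such that

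$$\operatorname{sign}\partial_1f(y)=\operatorname{sign}(y_1-\varepsilon y_2),\qquad\operatorname{sign}\partial_2f(y)=\operatorname{sign}(y_2+\varepsilon y_1).$$

Let $\Pi y=(y_2+\varepsilon y_1,\ y_1-\varepsilon y_2)/(1+\varepsilon)$. This map is a multiple of a reflection. It satisfies $\Pi(1,1)=(1,m)$, where $m=(1-\varepsilon)/(1+\varepsilon)\in(0,1/10)$.

**Step 2: the limiting dynamics.** The increments of $x_k$, $\bar x_k$, and $y_k$ are bounded by a constant $C_0$ that does not depend on $x_0$. Also, $y_k-\bar x_k=\alpha_ke_k$ is bounded.

Consider any sequence of runs and scales $n\to\infty$ with $\|x_0\|=\mathcal O(n)$. By the Arzelà–Ascoli theorem, along a subsequence, the paths $t\mapsto(x_{\lfloor nt\rfloor},y_{\lfloor nt\rfloor})/n$ converge locally uniformly to a Lipschitz path $(x(t),y(t))$. The update of $\bar x_k$ and Lemma 2(1) give

$$\dot y=2(x-y)/t,\qquad\dot x_i=-\operatorname{sign}\partial_if(y)\quad\text{whenever }\partial_if(y)\ne0.$$

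In the variables $\xi=\Pi x$ and $z=\Pi y$, this system is invariant under quarter turns, and

$$(t^2z)'=2t\xi,\qquad\dot\xi=-(1,m)\quad\text{whenever }z_1,z_2>0.\tag{19}$$

**Step 3: a trapping region.** We say that a path is in the state $(a,b,c)$ at time $t$ if, up to a rotation by a multiple of $90^\circ$, we have $z=t(a,0)$ and $\xi=t(b,c)$. Let

$$\mathcal B=[\tfrac1{64},\tfrac25]\times[0,\tfrac25]\times[\tfrac1{10},\tfrac25].$$

Suppose that the state at time $t=1$ lies in $\mathcal B$. Since $\dot z_2(1)=2c>0$, the path enters the positive quadrant. Let $P(h)=h^2+\frac23h^3$. While the path stays in this quadrant, (19) gives, at $t=1+h$,

$$t^2z_1=a+bh(2+h)-P(h),\qquad t^2z_2=ch(2+h)-mP(h)\ge\tfrac h5-\tfrac{h^3}{15}.$$

The second expression is positive for $h\in(0,1]$. The first is positive for $h\le0.12$, because $P(0.12)<1/64$. It is negative at $h=1$, because $8/5<5/3$. Hence, the path leaves the quadrant through $z_1=0$ at some $h\in(0.12,1)$, without meeting the origin. Its new state is

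$$a'=\frac{ch(2+h)-mP(h)}{(1+h)^3},\qquad b'=\frac{c-mh}{1+h},\qquad c'=\frac{h-b}{1+h}=\frac{a+h^2+h^3/3}{2h+3h^2+h^3}.$$

We check that this state lies in the interior of $\mathcal B$.

- The function $\frac h5-\frac{h^3}{15}-\frac{(1+h)^3}{64}$ is concave and positive at $h=0.12$ and $h=1$. So $a'>1/64$.
- We have $a',b'\le c/(1+h)<2/5$. Also, $b'>0$, because $mh<1/10$.
- We have $\frac1{64}-\frac h5+\frac{7h^2}{10}>0$ for all $h$. The second formula for $c'$ then gives $c'>1/10$.
- If $h<2/3$, the first formula gives $c'<2/5$. Otherwise $a<4h/5$, and the second formula gives $c'<2/5$.

The exit is transversal, since $\dot z_1=-2c'<0$ there.

Now let $\mathcal C$ be the union of the four rotations, by multiples of $90^\circ$, of the sector

$$\Pi^{-1}\{Z(1,\sigma):Z>0,\ \tfrac16\le\sigma\le\tfrac35\}.$$

Its total angle is $4(\arctan\frac35-\arctan\frac16)>2\pi/5$. A path with $\xi(0)=z(0)=Z(1,\sigma)$ satisfies $z(t)=z(0)-\frac23t(1,m)$ until $t=3Z/2$. At that time, it crosses $z_1=0$ transversally in the state

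$$\big(\tfrac23(\sigma-m),\ \tfrac23\sigma-m,\ \tfrac13\big),$$

which lies in the interior of $\mathcal B$.

**Step 4: return to the discrete method.** Let $\mathcal S\subset\mathbb R^4$ be the compact set of pairs $(x,y)$ whose state at time $1$ lies in $\mathcal B$. Call an index $k$ *good* if $(x_k,y_k)$ is within distance $C_0$ of $k\mathcal S$.

We make the following observation. Suppose that a limit path from Step 2 crosses a coordinate axis of the $z$-plane transversally at time $t>0$, in a state interior to $\mathcal B$. Then, for large $n$, the corresponding run crosses this axis at an index $k=(t+o(1))n$. The point $y_k$ is within distance $C_0$ of the corresponding line in the $y$-plane. After projecting $y_k$ onto this line, the pair lies in $k\mathcal S$ for large $n$. So $k$ is good.

We claim that there is $n_0$ such that, in every run, each good index $k\ge n_0$ is followed by a good index $k'\in[1.1k,2k]$ with

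$$\|\bar x_j\|\ge k/n_0\qquad\text{for all }k\le j\le k'.$$

Suppose not, and take a counterexample for each $n_0=1,2,\ldots$. Since $k$ is good and the steps are bounded, $\|x_0\|=\mathcal O(k)$. Step 2 with the scale $n=k$ gives a limit path whose state at time $1$ lies in $\mathcal B$. By Step 3, this path stays away from the origin until a transversal crossing at a time in $(1.12,2)$, where its state is interior to $\mathcal B$. By the observation, the claimed conclusion holds for all large $n_0$ along the subsequence. This is a contradiction.

The same argument with the scale $n=\|x_0\|$ shows that every $x_0\in\mathcal C$ of sufficiently large norm produces a good index $k\ge n_0$. By induction, $\|\bar x_j\|\ge j/(2n_0)$ for all $j\ge k$. Strong convexity completes the proof. ∎
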